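# Determining the entropy production of a coarse-grained Markovian system with free rates requires local identifiability of every rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy production is a single number, and one may hope to determine it from observations that are too poor to determine all transition rates. Here we rule this out for a finite Markovian system with a given connected topology, in which every transition has a reverse and the rates are free parameters. For any topology with a cycle and any partitioning into at least two clusters, one of two cases holds for almost all rates: the observed statistics fix the rates up to finitely many choices, or they leave a whole interval of possible entropy productions. In the second case, for every $\varepsilon\in(0,1)$, some observation is compatible with all values in $[\varepsilon,1/\varepsilon]$, even with all rates below one. The same alternative holds for observed transitions, and after adding any measurements that are rational in the rates. If $c$ cycles are driven by only $m$ forces with integer stoichiometry, then data that determine the entropy production leave at most $c-m$ parameters undetermined. For a generic $N$-state cycle with one observed state, we obtain the full set of compatible entropy productions in closed form.

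*Introduction* — The dissipation of an enzyme, an ion channel, or a molecular motor is commonly described by the entropy production of a Markov jump process. An experiment seldom resolves this process. It usually records only the cluster of microstates occupied by the molecule, or the occurrence of a few transitions, and dissipation must be inferred from this record [1, 2].

Wu and Jia [3] reduced an infinitely long coarse-grained trajectory to finitely many sufficient statistics (see also [4]). They showed that nonequilibrium can often be detected even when these statistics are too few to recover the rates. This suggests a further question: for which topologies and partitionings is the *value* of the entropy production determined, although the rates are not?

Previous work on entropy production falls mainly into two groups. The first derives lower bounds, often by minimizing over the hidden models that fit the data [5–7]. The second gives exact formulas in special settings, notably when no cycle is completely hidden [8–11]. Closest to our question, Ehrich [9] parametrized the four-state discrete-time chains that fit a given masked trajectory and found numerically that their entropy production varies, apparently without bound. To our knowledge, no necessary and sufficient condition for exact inference is known for general networks. In this study we show that, when the rates are free parameters, the answer to the above question is "for none", up to finite ambiguity. We then treat constrained affinities and solve the cyclic model with one observed state. The proofs are given in the End Matter.

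*Model* — Let $(X_s)$ be a stationary continuous-time Markov chain with $N$ microstates, generator $Q=(q_{xy})$, and steady-state distribution $\pi$. The set $E$ of allowed transitions is given. We assume that the transition diagram is connected and that every transition has a reverse; the two together form a *link*. The number of independent cycles is $c=|E|/2-N+1$. Unless stated otherwise, the rates range freely over $\Omega=(0,\infty)^E$, and "almost every" refers to Lebesgue measure. The entropy production rate is

$$
\sigma=\sum_{\text{links }\{x,y\}}(\pi_xq_{xy}-\pi_yq_{yx})\log\frac{\pi_xq_{xy}}{\pi_yq_{yx}}. \tag{1}
$$

A nonempty set of transitions is *visible*. For a partitioning into clusters $A_1,\dots,A_n$ with $n\ge2$, these are the transitions between different clusters. Let $Q_0$ be obtained from $Q$ by setting the visible entries to zero and keeping the diagonal. The probability of seeing no jump in $[0,t]$ is $\pi e^{Q_0t}\mathbf 1^T$, with Laplace transform

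$$
f(z)=\pi(z-Q_0)^{-1}\mathbf 1^T,\qquad z>0. \tag{2}
$$

By *data* we mean any family $\mathcal D$ of real rational functions of the rates, with denominators nonzero on $\Omega$, that contains $f(z)$ for all $z>0$. An infinitely long coarse-grained trajectory provides such data. Indeed, its law determines $f$ and is equivalent to the Taylor coefficients of its path densities,

$$
\pi_{A_{i_1}}Q_{A_{i_1}}^{k_1}Q_{A_{i_1}A_{i_2}}Q_{A_{i_2}}^{k_2}\cdots Q_{A_{i_l}}^{k_l}\mathbf 1^T,
$$

where the subscripts denote blocks of $\pi$ and $Q$. The same applies to a timed record of visible transitions, whether or not they can be told apart. One may also add occupation probabilities, mean currents, or moments of first-passage times.

Two systems in $\Omega$ are *indistinguishable* if all members of $\mathcal D$ agree on them. We write $\Sigma(Q)$ for the set of entropy productions of all systems indistinguishable from $Q$. Let $r$ be the maximal rank of the gradients of $\mathcal D$. By the Jacobian criterion, $r$ is also the transcendence degree of the field $\mathbb K=\mathbb R(\mathcal D)$. The number of undetermined parameters is

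$$
d=|E|-r.
$$

The rates are *locally identifiable* if $d=0$. In that case, each rate solves a polynomial equation whose coefficients are polynomials in the data and whose leading coefficient is nonzero almost everywhere. Hence almost every $Q$ is determined up to finitely many choices.

We call a rational vector field $\xi$ *blind* if $\xi D=0$ for all $D\in\mathcal D$. Outside a proper algebraic subset, the level sets of the data are $d$-dimensional manifolds, and the blind fields span their tangent spaces. An analytic function $h$ of the rates is *locally determined* if $\xi h\equiv0$ for every blind $\xi$. If it is not, then by analyticity $\xi h\neq0$ almost everywhere for some blind $\xi$. The integral curves of $\xi$ then show that, for almost every $Q$, the values of $h$ on indistinguishable systems cover an open interval around $h(Q)$.

*Tree and cycle parameters* — Choose a spanning tree that contains a visible transition. Let $p$ denote its $2N-2$ rates, and let $\rho=\rho(p)$ be the equilibrium distribution of the tree alone. Orient the remaining links, called chords. For the $i$th chord $(x,y)$, set

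$$
w_i=\rho_xq_{xy},\qquad \bar w_i=\rho_yq_{yx}.
$$

Then $(p,w,\bar w)$ are rational coordinates on $\Omega$ with a rational inverse. Both $\pi$ and $f(z)$ are analytic at $w=\bar w=0$, where $\pi=\rho$.

Since the net current out of each state vanishes, we may replace $\pi$ by $\rho$ inside the logarithm in Eq. (1). The tree terms then drop out, which gives Schnakenberg's formula [12]

$$
\sigma=\sum_{i=1}^cJ_iF_i,\qquad J_i=\frac{\pi_x}{\rho_x}w_i-\frac{\pi_y}{\rho_y}\bar w_i,\qquad F_i=\log\frac{w_i}{\bar w_i}. \tag{3}
$$

The currents $J_i$ and affinities $F_i$ account for only $2c$ of the $|E|=2c+2N-2$ parameters. In Appendix A we show that the timing of visible jumps supplies the other $2N-2$.

**Lemma.** There are $z_1,\dots,z_{2N-2}>0$ such that $\mathbf f=(f(z_1),\dots,f(z_{2N-2}))$ has an invertible Jacobian $\partial\mathbf f/\partial p$ at $w=\bar w=0$ for almost every $p$. In particular, $d\le2c$.

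*Entropy production inference* — Our main result is the following.

**Theorem 1.** Let $c\ge1$, let the rates be free, and let $\mathcal D$ be any data as defined above.

(i) If $d=0$, then $\Sigma(Q)$ is finite for almost every $Q$.

(ii) If $d>0$, then $\Sigma(Q)$ contains an open interval around $\sigma(Q)$ for almost every $Q$.

(iii) If $d>0$ and $\varepsilon\in(0,1)$, then there is a curve of mutually indistinguishable systems, with all rates below one, along which $\sigma$ takes every value in $[\varepsilon,1/\varepsilon]$. Such curves cover a nonempty open subset of $\Omega$.

Part (i) was shown above, and parts (ii) and (iii) are proved in Appendices B and C. Thus $\sigma$ is locally determined if and only if the rates are locally identifiable. When $d>0$, no function of the data estimates $\sigma$ within a fixed factor, or a fixed additive error, on all systems with rates below one.

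Each further rational measurement lowers $d$ by at most one, and measuring a suitable rate lowers it by exactly one. The number of such measurements needed to determine $\sigma$ locally is therefore $d$, the same as for the whole generator.

The assumption that the data contain timing information is essential. The mean fluxes $\pi_xq_{xy}$ alone determine $\sigma$ but leave $\pi$ arbitrary (see also [13]). We now give three applications.

1) Dense models. The law of a coarse-grained trajectory depends on $S=\sum_{i\ne j}|A_i||A_j|$ sufficient statistics [3], so $d\ge|E|-S$. The condition $S<|E|$, which excludes parameter recovery in [3], therefore also excludes the determination of $\sigma$. For a fully connected system, $|E|-S=\sum_i|A_i|(|A_i|-1)$. Hence for $N\ge3$, merging just two microstates already leads to (ii) and (iii).

2) Tree models. Here $c=0$, and the Lemma gives $d=0$. For every tree and every partitioning with $n\ge2$, the rates are thus generically determined up to finitely many choices, and the no-jump probability alone suffices.

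3) Models without hidden cycles. Suppose that both directions of some links are individually resolved and that the remaining links contain no cycle. The waiting-time estimator of [11] then equals $\sigma$ for all rates, so (ii) forces $d=0$. Hence the same waiting times generically fix every hidden rate up to finitely many choices. This conclusion applies to any exact formula for $\sigma$ that is based on data of our type and is valid on all of $\Omega$.

*Constrained affinities* — In biochemical networks, many cycles are often driven by a few chemical potential differences. Suppose that it is known in advance that

$$
F_i=\sum_{j=1}^m b_{ij}\Delta_j, \tag{4}
$$

where $(b_{ij})$ is a given integer matrix of rank $m\ge1$ and the forces $\Delta_j$ are free. Then $\sigma=\sum_jI_j\Delta_j$, with conjugate currents $I_j=\sum_ib_{ij}J_i$. This family has the $2N-2+c+m$ positive coordinates $(p,\bar w,\zeta)$, where $\zeta_j=e^{\Delta_j}$. We define $r$ and the blind fields in these coordinates and set $d=2N-2+c+m-r$.

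**Theorem 2.** For the family (4), $\sigma$ is locally determined if and only if all forces $\Delta_j$ and all currents $I_j$ are. In that case, $d\le c-m$.

The bound is attained. Take a fully observed network with $m$ independent cycles. Attach $c-m$ triangles of zero affinity to one state $y$, and merge their states with $y$ into one cluster. The triangles carry no current, so $\sigma$ follows from the observed fluxes. Each triangle has five free rates. It affects the observation only through the rate and duration law of the excursions from $y$ into it, which have four parameters. Hence $d=c-m$.

*Exact range for the cyclic model* — We finally compute $\Sigma(Q)$ for the basic nonidentifiable example of [3]. Consider a cycle with states $0,1,\dots,M$, where $M=N-1\ge2$. The data are the trajectory of the clusters $A_1=\{0\}$ and $A_2=\{1,\dots,M\}$. We have

$$
\mathbb P(X_s\in A_2\text{ for }0\le s\le t)=\sum_{k=1}^M\alpha_ke^{-\lambda_kt},\qquad 0<\lambda_1<\dots<\lambda_M.
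$$

From these observable quantities, define

$$
\omega_k=\alpha_k\lambda_k\prod_{l\ne k}\Big(1-\frac{\lambda_k}{\lambda_l}\Big),\qquad U=\min_{k\text{ odd}}\omega_k,\qquad L=\max\Big\{0,\max_{k\text{ even}}\omega_k\Big\}.
$$

**Theorem 3.** Assume that all $\alpha_k\ne0$, which holds for almost all rates. Then $0\le L<U$ and, among $N$-state cycles with this partitioning,

$$
\Sigma(Q)=[\sigma_{\min},\infty),\qquad \sigma_{\min}=4\sqrt{UL}\,\operatorname{artanh}\sqrt{L/U}. \tag{5}
$$

The compatible affinities are exactly those with $|F|\ge4\operatorname{artanh}\sqrt{L/U}$.

We have $\sigma_{\min}>0$ precisely when some $\alpha_k<0$. This is the nonequilibrium criterion of [3] for this model, which for $N=3$ is that of Amann, Schmiedl, and Seifert [14]. Equation (5) turns the criterion into the optimal lower bound for the given topology; the bounds of [5, 7], in contrast, do not assume a topology.

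For a driven cycle with uniform forward and backward rates, $\sigma_{\min}$ equals the true $\sigma$ for every $N$. Yet the observed signal is an alternating renewal process, so every estimator that measures its time asymmetry returns zero.

*Conclusions and discussion* — The curves in Theorem 1(iii) involve extremely small rates on the chords, so (iii) is a worst-case statement. Apart from the cyclic model, we have not determined how wide $\Sigma(Q)$ is at moderate rates. We also make no claim of uniqueness when $d=0$, and our definition of data does not cover sampling at a finite frame rate.

Within this scope, the inference of entropy production reduces to that of the rates. For free rates, both are possible up to finite ambiguity or neither is, and the rank of one Jacobian decides which. Constraints of the form (4) relax this conclusion by at most one parameter per constraint.

## End matter

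*Appendix A: Identifiability of tree rates* — We show that, on any tree with a visible transition, there are positive rates at which the derivatives $\partial f/\partial p_l$ are linearly independent functions of $z$. Evaluating them at suitable points then gives a nonzero determinant. This determinant is rational in $p$, so the Lemma follows. We build the tree by adding leaves, a device also used for compartmental models in [15].

Start with two states, where $1\to2$ is visible and $a=q_{12}\ne b=q_{21}$. According to whether $2\to1$ is visible or not,

$$
f=\frac1{a+b}\Big(\frac b{z+a}+\frac a{z+b}\Big)\quad\text{or}\quad f=\frac1{b^2-a^2}\Big(\frac{b^2}{z+a}-\frac{a^2}{z+b}\Big).
$$

In both cases, $\partial_af$ has a double pole only at $-a$, and $\partial_bf$ has one only at $-b$. They are therefore independent.

Now fix rates at which the claim holds for a smaller tree, and let $u=\pi(z-Q_0)^{-1}$ and $v=(z-Q_0)^{-1}\mathbf 1^T$ for that tree. Attach a leaf $x$ to a state $y$, with $q_{yx}=\beta$ and $q_{xy}=a$. Let $\chi_{xy}$ equal $0$ if $x\to y$ is visible and $1$ otherwise, and define $\chi_{yx}$ likewise.

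The new steady state is $(\pi,\beta\pi_y/a)/(1+\beta\pi_y/a)$. At $\beta=0$, the new vectors are $(u,0)$ and $(v,v_x)$, where $v_x=(1+a\chi_{xy}v_y)/(z+a)$. Differentiating Eq. (2) gives $f^{\rm new}=f+\beta g+O(\beta^2)$, with

$$
\begin{aligned}
g&=\frac{\pi_y}{a}(v_x-f)+u_y(\chi_{yx}v_x-v_y)\\
&=\frac{(\pi_y+a\chi_{yx}u_y)(1+a\chi_{xy}v_y)}{a(z+a)}-\frac{\pi_y}{a}f-u_yv_y .
\end{aligned} \tag{6}
$$

A visible jump eventually occurs from every initial state, so $Q_0$ is invertible. Hence $u$, $v$, $f$, and all $\partial f/\partial p_l$ are regular near $z=0$. For small $a>0$, the first numerator in the last line of Eq. (6) is close to $\pi_y>0$ at $z=-a$. At this point, $g$ has a simple pole, $\partial_ag$ has a double pole, and the old derivatives have no pole. All these functions are therefore linearly independent.

For $z>0$, they are the limits as $\beta\to0$ of $\partial_\beta f^{\rm new}$, $\beta^{-1}\partial_af^{\rm new}$, and $\partial f^{\rm new}/\partial p_l$. Independence is witnessed by a determinant at finitely many values of $z$, so it persists for small $\beta>0$. This completes the induction.

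*Appendix B: Separation of forces and currents* — Here we prove Theorem 2 and Theorem 1(ii). The use of residues to separate logarithms from algebraic functions is classical [16].

We first show that the $2N-2+2m$ functions $\mathbf f,\zeta_j,I_j$ have generically independent gradients. In the family (4), $w_i=e^{F_i}\bar w_i$. At $\bar w=0$, Eq. (3) therefore gives

$$
\mathrm dI_j=\sum_ib_{ij}(e^{F_i}-1)\,\mathrm d\bar w_i .
$$

For generic $\zeta$, we have $F_i\ne0$ whenever the $i$th row of $(b_{ij})$ is nonzero, so these $m$ forms are independent. They have no $\mathrm dp$ or $\mathrm d\zeta$ components, while the $\mathrm dp$ part of $\mathrm d\mathbf f$ is invertible by the Lemma. This proves independence at one point, and hence generically. In particular, no nontrivial rational combination of the $I_j$ vanishes identically. The numbers $I_1(Q),\dots,I_m(Q)$ are thus linearly independent over $\mathbb Q$ for almost every $Q$.

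Suppose that $\sigma$ is locally determined; we may assume $d>0$. For every blind field $\xi$,

$$
0=\xi\sigma=\sum_j(\xi I_j)\log\zeta_j+\sum_jI_j\frac{\xi\zeta_j}{\zeta_j}.
$$

Everything here except the logarithms is rational. Fix generic values of the other coordinates and continue $\zeta_j$ once around the origin, avoiding poles. The right-hand side changes by $2\pi\mathrm i\,\xi I_j$. It follows that

$$
\xi I_j=0\ \text{ for all } j,\qquad \sum_jI_j\frac{\xi\zeta_j}{\zeta_j}=0. \tag{7}
$$

Choose $Q$ with rationally independent currents, outside the exceptional algebraic subset described in the Model section. Let $V\ne0$ be tangent to the level set of the data at $Q$. Cutting this level set transversally by $d-1$ hyperplanes through $Q$ parallel to $V$ gives a smooth algebraic arc with tangent $V$. The arc lies on an irreducible complex algebraic curve. The normalization of the projective closure of this curve is a compact Riemann surface, on which each $\zeta_j$ is a nonzero meromorphic function.

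By Eq. (7), the $I_j$ are constant along the arc, and the meromorphic form $\sum_jI_j(Q)\,\mathrm d\zeta_j/\zeta_j$ vanishes along it. This form therefore vanishes identically. Its residue at any point is

$$
\sum_jI_j(Q)\operatorname{ord}\zeta_j=0 .
$$

The orders are integers, so they all vanish. Each $\zeta_j$ then has no poles and is constant on the surface, which gives $V\zeta_j=0$.

This holds for almost every $Q$ and every $V$. Hence all forces and currents are locally determined; the converse is immediate. The blind fields then annihilate $2N-2+2m$ independent functions on a space of dimension $2N-2+c+m$, so $d\le c-m$. This proves Theorem 2.

For free rates, take $m=c$ and $b_{ij}=\delta_{ij}$. If $d>0$, then $\sigma$ is not locally determined, and Theorem 1(ii) follows.

*Appendix C: Failure of approximate inference* — Here we prove Theorem 1(iii), so $1\le d\le2c$. The idea, familiar from logarithmic limit sets [18], is that level sets become nearly straight in logarithmic coordinates when the rates are widely separated. Write

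$$
s=(w_1,\dots,w_c,\bar w_1,\dots,\bar w_c),\qquad \theta_l=-\log s_l .
$$

*Step 1: a direction that the data do not see.* Order $\mathbb Z^{2c}$ by declaring $\gamma\succ0$ if its last nonzero entry is positive. Factoring out the lowest terms of numerator and denominator, we can write every nonzero rational function as

$$
g=a(p)\,s^{\nu(g)}\,\frac{1+\sum_{\gamma\succ0}a_\gamma(p)s^\gamma}{1+\sum_{\gamma\succ0}a'_\gamma(p)s^\gamma}, \tag{8}
$$

with finite sums and coefficients rational in $p$. The exponent $\nu$ is additive under multiplication. A sum of functions with distinct exponents is nonzero, because its lowest term cannot cancel.

The exponents of the nonzero elements of $\mathbb K$ span a space of dimension at least $2c-d$. This is the standard argument behind Abhyankar's inequality [17]. Choose coordinates $s_l$ whose unit vectors form a basis of a complement of that space. In a nontrivial polynomial in these $s_l$ with coefficients in $\mathbb K$, all terms have distinct exponents. These $s_l$ are thus algebraically independent over $\mathbb K$, so there are at most $d$ of them.

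Choose $g_1,\dots,g_{2c-d}\in\mathbb K$ with independent exponents. Add $d-1$ monomials in $s$ to obtain $g_1,\dots,g_{2c-1}$ with independent exponents $\nu_j$. Let $\mu\ne0$ be orthogonal to all $\nu_j$, scaled so that its *first* nonzero entry equals one.

*Step 2: exact level curves.* Fix $p^0\in(0,1)^{2N-2}$ at which the Jacobian in the Lemma is invertible. We also require that all coefficients in the expansions (8) of the $g_j$ are regular at $p^0$, and that their prefactors $a_j$ are nonzero there. Define

$$
\Psi(p,\theta)=\big(\mathbf f,\ (\log|g_j|)_j\big),\qquad \Psi_0(p,\theta)=\big(\mathbf f|_{s=0},\ (\log|a_j(p)|-\nu_j\cdot\theta)_j\big),
$$

and let $C_K=\{\theta:\theta_1\ge K,\ \theta_{l+1}\ge K\theta_l\text{ for all }l\}$.

For large $K$, each of the finitely many $\gamma\succ0$ that occur satisfies $\gamma\cdot\theta\ge\theta_1/2$ on $C_K$. Since $\mathbf f$ is analytic at $s=0$, the difference $\Psi-\Psi_0$ and its first derivatives in $(p,\theta)$ are $O(e^{-K/2})$. This holds uniformly for $\theta\in C_K$ and $p$ near $p^0$.

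Let $\theta(t)=\theta^0+t\mu$ be a segment in $C_K$, of any length, with $t=0$ in its interior. For $\delta=(\delta p,\delta\theta)$ with $\delta\theta\perp\mu$, the map $\delta\mapsto\Psi_0(p^0+\delta p,\theta(t)+\delta\theta)$ does not depend on $t$, and its derivative depends only on $\delta p$. Its derivative $G$ at $\delta=0$ is block triangular and invertible, because the $\nu_j$ form a basis of $\mu^\perp$. Consider

$$
\delta\longmapsto\delta-G^{-1}\big[\Psi(p^0+\delta p,\theta(t)+\delta\theta)-\Psi_*\big]. \tag{9}
$$

Choose a small $\eta<1$, independent of $K$ and of the segment. Let $\Psi_*$ be any point within $\eta/(4\|G^{-1}\|)$ of $\Psi_0(p^0,\theta^0)$. For large $K$ and $|\delta|\le\eta$, we have $\theta(t)+\delta\theta\in C_{K/2}$. The map (9) then has derivative of norm at most $1/2$ on this ball and moves the origin by at most $\eta/2$. It has a unique fixed point $\delta(t)$, which is smooth in $t$ by the implicit function theorem.

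We obtain a curve on which $\Psi=\Psi_*$ and $\mathrm d\Psi$ has full rank. By uniqueness of the fixed point, every point sufficiently close to $(p^0,\theta^0)$ lies on such a curve. For small $\eta$ and large $K$, all rates on these curves are below one.

The $r=2N-2+2c-d$ functions $\mathbf f,g_1,\dots,g_{2c-d}$ belong to $\mathbb K$. They are constant along the curve and have independent gradients there. Any $r+1$ elements of $\mathbb K$ have dependent gradients wherever they are regular. Hence every member of $\mathcal D$ is constant along the curve.

*Step 3: choice of the segment.* As $K\to\infty$, we have $\pi_x/\rho_x\to1$ and $\bar w_i/w_i\to0$ uniformly on the curve. By Eq. (3), $J_i=(1+o(1))w_i$ and $F_i=(1+o(1))\log(1/\bar w_i)$. Since $|\delta\theta|<1$, for large $K$ the entropy production on the curve is within a factor of four of

$$
\sum_{i=1}^c\theta_{c+i}(t)\,e^{-\theta_i(t)}. \tag{10}
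$$

Let the first nonzero entry of $\mu$ have index $k$ or $c+k$, where $1\le k\le c$. For a large parameter $\tau$ and $1\le i\le c$, set

$$
\theta_i^0=\tau^{2i},\qquad
\theta_{c+i}^0=\begin{cases}\tau^{2(c+i)},&i<k,\\ \tau^{2(i-k)}\exp(\tau^{2k}),&i\ge k.\end{cases}
$$

The first coordinate and all ratios of consecutive coordinates are at least $\tau^2$. There are two cases.

(a) If the index is $k$, take $|t|\le\tau$. All coordinates change by a relative amount $O(1/\tau)$, and the $k$th term of Eq. (10) is $(1+o(1))e^{-t}$.

(b) If the index is $c+k$, take $t=(\kappa-1)\theta^0_{c+k}$ with $1/\tau\le\kappa\le\tau$. Earlier coordinates stay fixed, later ones change by a relative amount $O(1/\tau)$, and the $k$th term equals $\kappa$.

In both cases the segment lies in $C_{\tau/2}$ for large $\tau$, so Step 2 applies. Each term with $i<k$ is at most $2\tau^{4c}e^{-\tau^2}$, and each term with $i>k$ is at most $2\tau^{2c}\exp(\tau^{2k}-\tau^{2k+2}/2)$. Both bounds tend to zero. As $\tau\to\infty$, the entropy production therefore tends to zero at one end of the curve and to infinity at the other. Theorem 1(iii) follows by continuity.

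*Appendix D: Solution of the cyclic model* — We adapt the construction of periodic Jacobi matrices from spectral data [19, 20] to nonzero affinity. Let $H$ be a symmetric tridiagonal $M\times M$ matrix with positive off-diagonal entries $\beta_1,\dots,\beta_{M-1}$. Its eigenvalues $-\lambda_1>\dots>-\lambda_M$ are simple. Taking residues of $(z-H)^{-1}_{1M}$ shows that its orthonormal eigenvectors satisfy

$$
\phi_k(1)\phi_k(M)=\frac{\beta_1\cdots\beta_{M-1}}{P_k},\qquad P_k=\prod_{l\ne k}(\lambda_l-\lambda_k), \tag{11}
$$

where $P_k$ has sign $(-1)^{k-1}$. We also use the classical fact that any distinct real eigenvalues and any positive weights $\phi_k(1)^2$ summing to one are realized by such a matrix [20].

Define

$$
\psi(z)=Q_{A_1A_2}(z-Q_{A_2})^{-1}Q_{A_2A_1}=\sum_k\frac{R_k}{z+\lambda_k}.
$$

The sojourns in the two clusters are independent. Those in $A_1$ are exponential with rate $\psi(0)$, and those in $A_2$ have Laplace transform $\psi(z)/\psi(0)$. Two cycles are therefore indistinguishable if and only if they have the same $\psi$. From $\pi Q=\mathbf 0$ and $Q\mathbf 1^T=\mathbf 0^T$, we get $\alpha_k\lambda_k^2=\pi_0R_k$. If all $\alpha_k\neq0$, indistinguishable cycles thus share all $\lambda_k$ and $R_k$.

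Let $W_+$ and $W_-$ be the products of the forward and backward rates. We have $Q_{A_2}=D^{-1}HD$, where $\beta_x=\sqrt{q_{x,x+1}q_{x+1,x}}$ and $D$ is diagonal with $D_{x+1}/D_x=\sqrt{q_{x,x+1}/q_{x+1,x}}$. Hence

$$
R_k=\Big(\frac{q_{01}\phi_k(1)}{D_1}+\frac{q_{0M}\phi_k(M)}{D_M}\Big)\big(q_{10}D_1\phi_k(1)+q_{M0}D_M\phi_k(M)\big).
$$

Set $a_k=q_{01}q_{10}\phi_k(1)^2$ and $b_k=q_{0M}q_{M0}\phi_k(M)^2$. Expanding the product and using Eq. (11), we find

$$
a_k+b_k=R_k-\frac{W_++W_-}{P_k},\qquad a_kb_k=\frac{W_+W_-}{P_k^2}. \tag{12}
$$

This computation does not use the row sums of $Q$. Positive solutions $a_k,b_k$ exist if and only if

$$
R_kP_k\ge\big(\sqrt{W_+}+\sqrt{W_-}\big)^2\ \ (k\text{ odd}),\qquad R_kP_k\le\big(\sqrt{W_+}-\sqrt{W_-}\big)^2\ \ (k\text{ even}). \tag{13}
$$

Conversely, let $W_\pm>0$ be any numbers satisfying Eq. (13), and choose positive solutions of Eq. (12). Put $\beta_0=(\sum_ka_k)^{1/2}$. Construct $H$ with eigenvalues $-\lambda_k$ and weights $a_k/\beta_0^2$, and put $\beta_M=\sqrt{W_+W_-}/(\beta_0\cdots\beta_{M-1})$. Equation (11) gives $\beta_M^2\phi_k(M)^2=b_k$. Extend $H$ by a row and column with index $0$ to a matrix $\tilde Q$ whose new nonzero entries are

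$$
\tilde q_{00}=-\psi(0),\quad \tilde q_{01}=\tilde q_{10}=\beta_0,\quad \tilde q_{M0}=\beta_M\sqrt{W_+/W_-},\quad \tilde q_{0M}=\beta_M\sqrt{W_-/W_+}.
$$

Its cycle products are $W_\pm$, so by Eq. (12) it has the prescribed $\psi$.

The matrix $(-H)^{-1}=\int_0^\infty e^{Ht}\,\mathrm dt$ has positive entries. The vector $h$ with $h_0=1$ and $h_{A_2}=(-H)^{-1}\tilde Q_{A_2A_1}$ is therefore positive, and $\tilde Qh=0$. Hence $\operatorname{diag}(h)^{-1}\tilde Q\operatorname{diag}(h)$ is the generator of a cycle with the same $\psi$ and the chosen $W_\pm$. Thus Eq. (13) describes all compatible pairs $(W_+,W_-)$.

By the matrix-tree formula for a cycle [21], the current is $j_+-j_-$, where $j_\pm=\pi_0W_\pm/\det(-Q_{A_2})$. Note that $\omega_k=\pi_0R_kP_k/\det(-Q_{A_2})$. With $A=\sqrt{j_+}+\sqrt{j_-}$ and $B=|\sqrt{j_+}-\sqrt{j_-}|$, the compatible region becomes

$$
\sqrt L\le B<A\le\sqrt U .
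$$

It contains the true system, so $L<U$. On this connected region,

$$
|F|=4\operatorname{artanh}\frac BA,\qquad \sigma=4AB\operatorname{artanh}\frac BA=4\sum_{l\ge0}\frac{B^{2l+2}}{(2l+1)A^{2l}} .
$$

Both are nondecreasing in $B$ and nonincreasing in $A$, and both diverge as $B\to A=\sqrt U$. Since Eq. (13) is symmetric in $W_\pm$, both signs of $F$ occur. This proves Eq. (5) and the range of affinities. By Eq. (13), $\alpha_k>0$ for odd $k$, while for even $k$ we have $\omega_k>0$ exactly when $\alpha_k<0$. Hence $\sigma_{\min}>0$ if and only if some $\alpha_k<0$.

For a uniform driven cycle, reflection symmetry of $H$ gives $a_k=b_k$. All inequalities in Eq. (13) are then equalities, so every $R_k$ is nonzero and $\sigma=\sigma_{\min}$. Finally, the eigenvalues are simple throughout $\Omega$, so each $R_k$ is analytic in the rates. It is therefore nonzero almost everywhere, which completes the proof of Theorem 3.
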